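\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\J}{\mathcal J}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{The heterogeneity transition of random $K$-XORSAT on random graphs and on lattices of weakly coupled cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Wang predicted that the solution space of random $K$-XORSAT becomes heterogeneous before it clusters: the overlap of two solutions coupled by a field jumps at a positive value of the field. We prove this for every $K\ge3$ and every constraint density in an explicit interval that starts strictly below the clustering threshold and ends at the satisfiability threshold. We then show that the transition is not confined to mean-field theory. Place a satisfiable random instance with a fixed number $n$ of spins at each site of $\mathbb Z^D$, and join neighbouring cells by $m$ random constraints on average, keeping the system satisfiable. For $D\ge3$ and $\sqrt n\ll m\ll n$, the overlap of the infinite system still jumps, at all densities of the same interval outside a set of small measure. For $D\le2$ it is continuous at every positive field, for all $n$, $m$ and densities. The two coexisting phases are not related by a symmetry and are not known explicitly. We control them by a Peierls argument in which the effective random field is a Shapley value of the free energy.
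\end{abstract}

\section{Introduction}

The solutions of a random $K$-XORSAT instance split into exponentially many clusters at a constraint density $\alpha_d(K)$ and disappear at a larger density $\alpha_s(K)$ \cite{MRZ,IKKM,DM,PS}. Zhou and Wang \cite{ZW}, following \cite{Z}, argued that the clusters have precursors. Their cavity calculation shows that the entropy of solution pairs becomes a non-concave function of the overlap at a density $\alpha_{cm}<\alpha_d$. Two solutions coupled by a field then undergo a first-order transition, and the solutions close to a given one form a stable phase, which they call a community. This is a zero-temperature version of the coupled-replica transition of Franz and Parisi \cite{FP}.

Two questions remain. Does the typical entropy really lose concavity below $\alpha_d$? As is stressed in \cite{ZW}, the annealed entropy is only an upper bound and cannot decide this. And does the transition exist in a finite-dimensional system with short-range interactions? The second question is the one that matters for real glasses, the case that motivates \cite{ZW}. Field theory places coupled replicas in the class of the random-field Ising model \cite{BCTT}. Simulations of liquids find the transition in three dimensions and not in two \cite{GBT}, and it is also seen in a three-dimensional plaquette model \cite{JG}.

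In this paper we answer both questions for ground states of $K$-XORSAT, for every $K\ge3$. Theorem~\ref{t:mf} proves non-concavity on random graphs for $\alpha_0\le\alpha<\alpha_s$, with an explicit $\alpha_0<\alpha_d$. It also shows that, in any subsequential limit and at all but countably many of these densities, exactly two overlap values coexist at the jump. Theorem~\ref{t:high} is the main result. It proves that the jump survives on lattices of large, finite, weakly coupled cells in dimension $D\ge3$, outside a set of densities of small measure. Theorem~\ref{t:low} proves that the same lattice model has no jump at positive field when $D\le2$. Thus its lower critical dimension is two.

Earlier calculations of the typical overlap entropy use the replica or cavity method \cite{DMU,MM,ZW}. Chains of coupled mean-field cells were studied in \cite{FPR,HMM}. The rigorous theory of the random-field Ising model is due to Bricmont and Kupiainen \cite{BK} for $D\ge3$ and to Aizenman and Wehr \cite{AW} for $D\le2$, and our proof of Theorem~\ref{t:low} adapts \cite{AW}. For $D\ge3$, Ding and Zhuang \cite{DZ} found a Peierls argument, which was generalized in \cite{CZLZ}. It needs a symmetry that exchanges the phases, and our model has none. We use instead Shapley's theorem on convex games \cite{Sh}. It bounds the free energy of every region by a sum of single-site terms, and we show that these sums fluctuate no more than those of a weak independent random field. The coarse-graining of Fisher, Fr\"ohlich and Spencer \cite{FFS} then applies, and the jump follows as in Koteck\'y and Shlosman \cite{KS}.

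Section~\ref{s:mf} treats random graphs and Section~\ref{s:lat} treats lattices. Section~\ref{s:out} lists what remains open. The appendices contain an explicit inequality and the geometry of contours.

\section{The random $K$-XORSAT problem}\label{s:mf}

Fix $K\ge3$. A \emph{cell} consists of $n$ spins $\sigma_i=\pm1$ and a Poisson number of constraints with mean $\alpha n$. A constraint $a$ is a $K$-tuple of independent uniform indices. It requires $\sigma_a=J_a$, where $\sigma_a$ is the product of the $K$ spins. Given the tuples, the signs $J_a$ are uniform among those for which a solution exists.

Give a pair of solutions the weight $\exp(x\sum_i\sigma^1_i\sigma^2_i)$, where $x\ge0$. Then $\sigma^1$ is a uniform solution at every $x$. The product $\sigma_i=\sigma_i^1\sigma_i^2$ is independent of $\sigma^1$, and its law $\mu_x$ has partition function
\begin{equation}\label{e:Z}
Z_x=\sum_\sigma\prod_i\frac{e^{x\sigma_i}}2\prod_a(1+\sigma_a).
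\end{equation}
We work with \eqref{e:Z} from now on. The overlap is $q=n^{-1}\sum_i\sigma_i$. Gibbs averages are written $\av\cdot$, averages over the constraints are written $\E$, and $Z[\mathcal E]$ is the partition function restricted to an event $\mathcal E$.

The functions $\phi_n(\alpha,x)=n^{-1}\E\ln Z_x$ are convex in $x$ and $1$-Lipschitz in each variable (see \eqref{e:add} below). Hence every sequence of sizes has a subsequence along which $\phi_n$ converges locally uniformly to some $\phi$. We fix any such subsequence, and ``whp'' means with probability tending to one along it. Below $\alpha_s$ all but $o(n)$ of the constraints are linearly independent whp \cite{DM,PS}. Therefore
\begin{equation}\label{e:sat}
\phi(\alpha,0)=0\qquad(\alpha<\alpha_s).
\end{equation}

\subsection{Non-concavity of the entropy function}

Define a density $\alpha_0$ and an interval $\J=[q_1,q_2]$ by the following table.
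\[
\begin{array}{c|ccccc}
K&3&4&5&6&\ge7\\\hline
\alpha_0&0.81&0.75&0.7&0.6&4/K\\
\alpha_d&0.8185&0.7723&0.7018&0.6371&>4.07/K\\
\J&[0.18,0.54]&[0.3,0.6]&[0.4,0.7]&[0.5,0.75]&[1-\frac3K,1-\frac1K]
\end{array}
\]
Here $K\alpha_d=\min_{y>0}y/(1-e^{-y})^{K-1}$, which increases with $K$. In every column
\begin{equation}\label{e:ratio}
\alpha_0<\alpha_d,\qquad q_1/q_2\le1-2/K.
\end{equation}

\begin{theorem}\label{t:mf}
Let $K\ge3$ and let $\phi$ be any subsequential limit as above.

(i) For every $\alpha\in[\alpha_0,\alpha_s)$ there is $x^*>0$ at which the left and right derivatives $q_-,q_+$ of $\phi(\alpha,\cdot)$ satisfy $q_-<q_1<q_2<q_+$. Under $\mu_{x^*}$, whp, the event $q\in\J$ has exponentially small probability, while any fixed neighbourhood of $q_-$ or of $q_+$ has probability $e^{-o(n)}$.

(ii) For all but countably many such $\alpha$ and every $\epsilon>0$, there is $c>0$ such that whp
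\[
\mu_{x^*}\big(\dist(q,\{q_-,q_+\})>\epsilon\big)\le e^{-cn}.
\]
\end{theorem}

Part (i) says that on $\J$ the entropy lies strictly below a double tangent of slope $-x^*$. In particular $\alpha_{cm}\le\alpha_0<\alpha_d$. Part (ii) says that this tangent has no other point of contact.

\subsection{Correlation inequalities}

A \emph{ferromagnet} is a spin system whose weight is a product of factors $e^{x_i\sigma_i}$ with $x_i\ge0$ and of constraints $1+\sigma_B$, where $\sigma_B$ is any product of spins. The Griffiths--Kelly--Sherman (GKS) inequalities \cite{GKS} state that $\av P\ge0$ and $\av{PP'}\ge\av P\av{P'}$ whenever $P,P'$ are polynomials in the spins with non-negative coefficients. So $\av P$ does not decrease when a field is raised, a constraint is added or a spin is frozen to $+1$.

Adding a constraint $a$ increases $\ln Z$ by
\begin{equation}\label{e:add}
\ln(1+\av{\sigma_a})\in[0,\ln2].
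\end{equation}
This has three consequences.
\begin{itemize}
\item[(F1)] Adding $k$ constraints multiplies the probability of any event by at most $2^k$.
\item[(F2)] By the Poincar\'e inequality for Poisson processes \cite{LP}, the variance of $\ln Z$ is at most the mean number of constraints.
\item[(F3)] By (F2) and Chernoff's bound, whp $q$ exceeds $\partial_x^+\phi+\epsilon$ with exponentially small $\mu_x$-probability. For $x>0$ the same holds for $q<\partial_x^-\phi-\epsilon$.
\end{itemize}

\subsection{The annealed bound and the overlap jump}

Let $I(q)=\frac{1+q}2\ln(1+q)+\frac{1-q}2\ln(1-q)$. For $q\in[0,1]$ put
\[
S_{ann}(\alpha,q)=-I(q)+\alpha\ln(1+q^K),\qquad S(\alpha,q)=\inf_{x\ge0}\,[\phi(\alpha,x)-xq].
\]
The function $S$ is concave in $q$, and $S(0,q)=-I(q)$. Markov's inequality, applied given the number of constraints, shows that whp
\begin{equation}\label{e:ann}
n^{-1}\ln Z_x[q]\le S_{ann}(\alpha,q)+xq+o(1)\qquad\text{for all }q\ge0.
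\end{equation}

\begin{lemma}\label{l:HJ}
For $\theta\ge0$, $S(\alpha+\theta,q)\ge S(\alpha,q)+\theta q^K\ln2$.
\end{lemma}

\begin{proof}
Let $v=Kq^{K-1}\ln2$. By \eqref{e:add}, GKS and convexity,
\[
\partial_\alpha\phi_n\ge\ln2\;\E\av{q(\sigma)^K}\ge\ln2\,(\partial_x\phi_n)^K\ge q^K\ln2+v(\partial_x\phi_n-q).
\]
Integrating along $t\mapsto(\alpha+t,x+(\theta-t)v)$ gives
\[
\phi(\alpha+\theta,x)-xq\ge\phi(\alpha,x+\theta v)-(x+\theta v)q+\theta q^K\ln2.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:gap}
If $\alpha\ge\alpha_0$ and $q\in\J$, then $S_{ann}(\alpha,q)<S(\alpha,q)$.
\end{lemma}

This is proved in Appendix~\ref{a:gap}.

\begin{proof}[Proof of Theorem~\ref{t:mf}(i)]
First,
\begin{equation}\label{e:zero}
\partial_x^+\phi(\alpha,0)=0\qquad(\alpha<\alpha_s).
\end{equation}
Indeed, if this derivative were $q>0$, then $S(\alpha,q)=0$. Lemma~\ref{l:HJ} would give $\phi(\alpha+\theta,0)>0$ for all $\theta>0$, contradicting \eqref{e:sat}. Also $\partial_x\phi\to1$ as $x\to\infty$.

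Suppose that $\phi(\alpha,\cdot)$ has derivative $q$ at some $x>0$. Then (F3) and \eqref{e:ann} give $S(\alpha,q)\le S_{ann}(\alpha,q)$. By Lemma~\ref{l:gap} and continuity, the derivative avoids a neighbourhood of $\J$. It must therefore jump across that neighbourhood at some $x^*>0$.

The event $q\in\J$ is exponentially unlikely by \eqref{e:ann}, Lemma~\ref{l:gap} and the inequality $\phi(\alpha,x^*)\ge S(\alpha,q)+x^*q$. For the last claim, apply (F3) at $x^*\pm t$, use $\mu_{x^*}\ge e^{-2tn}\mu_{x^*\pm t}$, and let $t\downarrow0$.
\end{proof}

\subsection{Only two overlaps coexist}

The idea is that new constraints favour the two extreme overlaps over all intermediate ones.

\begin{proof}[Proof of Theorem~\ref{t:mf}(ii)]
For all but countably many $\alpha$ there is a sequence $\alpha'\uparrow\alpha$ along which $(x^*,q_-,q_+)$ converges to its value at $\alpha$. This holds for any function of one variable: an exceptional interior point is the smallest point beyond some rational number at which the function lies in some rational box.

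Fix such an $\alpha$. Write $\theta=\alpha-\alpha'$, $x=x^*(\alpha)$, $x'=x^*(\alpha')$ and $q_\pm=q_\pm(\alpha)$. Subtract $y(q_1+q_2)/2$ from $\phi(\alpha,y)$ and from $\phi(\alpha',y)$. The resulting functions are minimal at $x$ and $x'$, and their slopes have modulus at least $|\J|/2$. Their difference lies in $[0,\theta]$. Hence $|x-x'|\le2\theta/|\J|$.

We take $\eta>0$ small, then $\theta$ small, then $n$ large. Put $y_\pm=x'\pm\theta/\eta^2$, so that $0<y_-<x<y_+$. As $\theta\to0$, the slopes of $\phi(\alpha',\cdot)$ on $(x',y_+]$ tend to $q_+$. They are at least $q_+(\alpha')$, and right derivatives are upper semicontinuous under convergence of convex functions. The analogous statements hold on $[y_-,x')$, and for $\phi(\alpha,\cdot)$ on either side of $x$. Therefore
\begin{equation}\label{e:shift}
\phi(\alpha,y_\pm)-\phi(\alpha',y_\pm)=\phi(\alpha,x)-\phi(\alpha',x')+(x'-x)q_\pm+o(\theta).
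\end{equation}

Build the cell of density $\alpha$ by adding Poisson$(\theta n)$ new constraints to a cell of density $\alpha'$, whose quantities carry a prime. Let $b_i^\pm$ be $\av{\sigma_i}'_{y_\pm}$ rounded down to a multiple of $\eta$. Then $0\le b_i^-\le b_i^+$, and by (F3) the average of $b^\pm_i$ over $i$ is $q_\pm+O(\eta)$ whp. Divide the spins into classes according to $(b_i^-,b_i^+)$. Let $u_i(\sigma)$ be the mean spin in the class of $i$, and let $\tilde u_i$ be the nearest point to it in $[b_i^-,b_i^+]$. Call $\sigma$ \emph{regular} if $\sum_i|u_i-\tilde u_i|\le3\eta n$.

For any set $B$ of spins, GKS gives
\[
\ln\Big\langle\exp\Big(\pm\frac\theta{\eta^2}\sum_{i\in B}\sigma_i\Big)\Big\rangle'_{x'}\le\pm\frac\theta{\eta^2}\sum_{i\in B}\av{\sigma_i}'_{y_\pm}.
\]
Apply Chernoff's bound with deviation $\eta n$ to each of the boundedly many unions of classes. The irregular configurations then have $\mu'_{x'}$-probability at most $C_\eta e^{-\theta n/\eta}$. By (F1) and the bound on $|x-x'|$, their $\mu_x$-probability is also exponentially small whp, if $\eta$ is small.

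Let $\sigma$ be regular with overlap $q\in[q_-,q_+]$. For a uniform $K$-tuple $a$, write $b_a^\pm$, $u_a$, $\tilde u_a$ for the products over $a$. Conditioning on the classes of the indices, and using $0\le b_a^-\le\tilde u_a\le b_a^+\le1$, we get
\[
\E_a\frac{1+\sigma_a}{1+b_a^\pm}=\E_a\frac{1+u_a}{1+b_a^\pm}
\le1+\E_a\frac{\tilde u_a-b_a^\pm}{1+b_a^\pm}+3K\eta\le1+g_\pm(q)+O(\eta),
\]
where
\[
g_+(q)=-\tfrac12(q_+^K-q^K),\qquad g_-(q)=q^K-q_-^K.
\]
So, given the primed cell, the mean of $Z_x[q,\text{regular}]/\prod_{a\text{ new}}(1+b_a^\pm)$ is at most
\[
Z'_{x'}\exp\big(n[(x-x')q+\theta g_\pm(q)+O(\eta\theta)]\big).
\]
By GKS, $\prod_{a\text{ new}}(1+b_a^\pm)\le Z_{y_\pm}/Z'_{y_\pm}$. Markov's inequality, (F2) and \eqref{e:shift} now give, whp, for all such $q$ and both signs,
\[
n^{-1}\ln\mu_x(q,\text{regular})\le(x-x')(q-q_\pm)+\theta g_\pm(q)+O(\eta\theta).
\]
Take the convex combination of the two bounds in which the first term cancels. With $\rho=q_-/q_+$, it equals
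\[
-\theta\,\frac{(q-q_-)(q_+-q)}{q_+-q_-}\sum_{j=0}^{K-1}\Big(\frac12-\rho^j\Big)q_+^jq^{K-1-j}+O(\eta\theta).
\]
Both $\frac12-\rho^j$ and $q_+^jq^{K-1-j}$ are non-decreasing in $j$. Moreover $\sum_j\rho^j<1/(1-\rho)\le K/2$ by \eqref{e:ratio}. By Chebyshev's sum inequality the sum is bounded below by a positive constant. For small $\eta$ the bound is thus negative, uniformly on $[q_-+\epsilon,q_+-\epsilon]$. Overlaps outside $[q_--\epsilon,q_++\epsilon]$ are covered by (F3).
\end{proof}

\section{The lattice $K$-XORSAT problem}\label{s:lat}

Place an independent cell at each site of the torus $\T=(\mathbb Z/L\mathbb Z)^D$. Each nearest-neighbour edge $uv$ carries an independent Poisson number of further constraints, with mean $m>0$. Their $K$ indices are independent and uniform among the $2n$ spins of the cells $u$ and $v$. The signs are again uniform subject to satisfiability, so two coupled solutions are described by \eqref{e:Z}. We keep $n$ and $m$ fixed as $L\to\infty$. The model thus has finitely many states per site and nearest-neighbour interactions.

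By \eqref{e:add}, cutting the torus into boxes changes $\E\ln Z$ by a surface term. Hence
\[
f(x)=\lim_{L\to\infty}(nL^D)^{-1}\E\ln Z
\]
exists and is convex. The mean overlap is $\overline q(x)=f'(x)$. We write $q_v$ for the overlap in cell $v$.

\begin{theorem}\label{t:high}
Let $K\ge3$, $D\ge3$ and $\delta>0$. There is $\eta>0$ such that, whenever $\sqrt n/\eta\le m\le\eta n$, the following hold for all $\alpha\in[\alpha_0,\alpha_s)$ outside a set of Lebesgue measure at most $\delta$.

(i) At some $x>0$ the mean overlap jumps across $\J$:
\[
\overline q(x-)<q_1<q_2<\overline q(x+).
\]

(ii) At $x=0$, $\E\av{q_v}\le\delta$, even if the two solutions are forced to agree on every spin outside the cell $v$.
\end{theorem}

By (ii), the high-overlap phase is induced by the coupling, and no boundary condition of this kind produces it at zero field. The choice $m=n^{(D-1)/D}$, proportional to the area of a face of a cubic cell, is allowed for large $n$.

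\begin{theorem}\label{t:low}
Let $K\ge3$ and $D\le2$. For all $n\ge1$, $m>0$ and $\alpha\ge0$, the function $f$ is continuously differentiable on $(0,\infty)$.
\end{theorem}

If Theorem~\ref{t:high} were false, it would fail along a sequence with
\[
m/\sqrt n\to\infty,\qquad m/n\to0,\qquad\phi_n\to\phi.
\]
By dominated convergence it suffices to fix an $\alpha$ as in Theorem~\ref{t:mf}(ii) and prove (i) and (ii) for all large $n$ in this sequence. We do so in Sections~\ref{s:cell}--\ref{s:end}. There the constants $c,C$ and the terms $o(1)$ are uniform in $L$ and in the field. We put $q_c=(q_-+q_+)/2$.

\subsection{A single cell near coexistence}\label{s:cell}

\begin{lemma}\label{l:cell}
There are deterministic $x_\pm\to x^*$ with $0<x_+-x_-\le Cm/n$, and $\epsilon\to0$ with $\epsilon m\ge1$, such that whp an isolated cell satisfies, for both signs,
\begin{equation}\label{e:good}
\mu_{x_\pm}\big(\dist(q,\{q_-,q_+\})>\epsilon\big)\le e^{-m/\epsilon},\qquad
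\mu_{x_\pm}\big(|q-q_\pm|>\epsilon\big)\le e^{-10Dm}.
\end{equation}
\end{lemma}

\begin{proof}
First fix $\epsilon<(q_+-q_-)/6$. Theorem~\ref{t:mf}(ii) remains true, with $c/2$ in place of $c$, at all fields within $c/4$ of $x^*$. This gives the first bound.

Let $x_n$ minimize $\phi_n(\alpha,y)-q_cy$ over $y\ge0$. Then $x_n\to x^*$. The variables
\[
\ln\av{e^{\pm m(q-q_c)}}_{x_n}=\ln Z_{x_n\pm m/n}-\ln Z_{x_n}\mp mq_c
\]
have non-negative means and variances $O(n)=o(m^2)$. If the $\epsilon$-neighbourhood of $q_+$ or of $q_-$ had $\mu_{x_n}$-probability below $e^{-3m}$, one of these variables would be below $-c'm$, with $c'>0$. So whp both neighbourhoods have probability at least $e^{-3m}$.

Moving the field to $x_\pm=x_n\pm C'm/n$ changes the ratio of the two probabilities by a factor of at least $e^{C'm(q_+-q_-)/2}$. A large $C'$, independent of $\epsilon$, gives the second bound. Finally let $\epsilon\to0$ slowly enough.
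\end{proof}

Call a site \emph{good} if its cell satisfies \eqref{e:good} and each of its edges carries at most $2m$ constraints. A given site is good whp. Suppose a good cell at field $x_\pm$ is attached to any ferromagnet by at most $4Dm$ constraints. Then (F1) gives
\begin{equation}\label{e:tame}
\av{|q_v-q_\pm|}\le2\epsilon.
\end{equation}
In the same way, (F1), (F3) and \eqref{e:zero} prove Theorem~\ref{t:high}(ii), since $m=o(n)$.

\subsection{The cost of an interface}

For a constraint $a$ on an edge at $v$, let $\sigma_{a,v}$ be the product of those of its spins that lie in cell $v$. Let $s^\pm_{a,v}$ be the mean of $\sigma_{a,v}$ in the isolated cell at field $x_\pm$. Let $\hat s^\pm_{a,v}\ge s^\pm_{a,v}$ be the same mean after imposing $\sigma_{b,v}=1$ for every other constraint $b$ on the edges at $v$. These conditions decouple $v$ from its neighbours, except through $a$. By GKS, $s$ and $\hat s$ therefore bound the effect of the surroundings from below and above.

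All errors will be measured by
\[
\xi_v=\sum_a\sum_\pm(\hat s^\pm_{a,v}-s^\pm_{a,v})+\epsilon m+m\,\mathbf 1\{v\text{ is not good}\}.
\]
The average of $\sigma_{a,v}$ over the indices of $a$ is $((1+q_v)/2)^K$. The Mecke formula \cite{LP} and \eqref{e:tame} thus give
\begin{equation}\label{e:xi}
\E\xi_v=o(m).
\end{equation}
For $a$ on an oriented edge $(u,v)$, abbreviate $s^\pm=s_{a,u}^\pm$ and $t^\pm=s^\pm_{a,v}$, and likewise with hats. Define
\[
T_{uv}=\frac12\sum_{a\text{ on }uv}\ln\frac{(1+s^-t^-)(1+s^+t^+)(1+t^+)}{(1+s^-t^+)^2(1+s^+)},
\qquad\tau=\frac{q_+^K+q_-^K-2q_c^K}{40}>0.
\]

\begin{lemma}\label{l:tension}
$\E T_{uv}\ge(5\tau-o(1))m$ and $\E|T_{uv}-\E T_{uv}|=o(m)$.
\end{lemma}

\begin{proof}
The two cells are exchangeable, and $\partial_s\partial_t\ln(1+st)\ge1/4$ on $[0,1]^2$. Hence, for a uniform constraint,
\[
\frac{\E T_{uv}}m=\frac12\E\ln\frac{(1+s^-t^-)(1+s^+t^+)}{(1+s^-t^+)(1+s^+t^-)}\ge\frac18\E(s^+-s^-)(t^+-t^-).
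\]
The right side tends to $5\tau$, because $\E s^it^j\to((q_i+q_j)/2)^K$ for $i,j\in\{-,+\}$.

Now take the two isolated cells at fields $x_i,x_j$ and add the constraints of $uv$ one at a time. By \eqref{e:add} and GKS, the total increase of $\ln Z$ lies between $\sum_a\ln(1+s^it^j)$ and $\sum_a\ln(1+\hat s^i\hat t^j)$. These sums differ by at most $\xi_u+\xi_v$. The increase has variance $O(n)=o(m^2)$ by (F2), so the first sum is within $o(m)$ of its mean in $L^1$. Adding the constraints $\sigma_{a,u}=1$, or $\sigma_{a,v}=1$, treats the two remaining sums in $T_{uv}$.
\end{proof}

\subsection{Supermodularity and the effective random field}

Let $F$ be a function of subsets of $\T$ with $F(\emptyset)=0$. Order the sites uniformly at random, and let $P_v$ be the set of predecessors of $v$. The \emph{Shapley value} of $v$ is the mean of $F(P_v\cup v)-F(P_v)$ over the order. Write $Y^F(A)$ for the sum of these values over $v\in A$. Then $Y^F$ is additive in $A$ and linear in $F$, and $Y^F(\T)=F(\T)$. The next lemma is a quantitative form of Shapley's theorem \cite{Sh}.

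\begin{lemma}\label{l:shapley}
Suppose $F(P\cup u\cup v)+F(P)-F(P\cup u)-F(P\cup v)\ge c_{uv}$ for all $P$ and all distinct $u,v\notin P$. Then
\[
F(A)\le Y^F(A)-\frac12\sum_{v\in A,\ u\notin A}c_{uv}.
\]
\end{lemma}

\begin{proof}
Removing the sites of $P_v\setminus A$ one at a time gives
\[
F(P_v\cup v)-F(P_v)\ge F((P_v\cap A)\cup v)-F(P_v\cap A)+\sum_{u\in P_v\setminus A}c_{uv}.
\]
Sum over $v\in A$ and average over the order.
\end{proof}

Fix $x\in[x_-,x_+]$. Let $\partial A$ be the set of edges $(u,v)$ with $u\in A$ and $v\notin A$, and let $\Gamma_A$ be the set of constraints on these edges. Let $Z_A$ be the partition function of the cells and edges inside $A$. Let $Z_A^+$ contain in addition a factor $1+\sigma_{a,u}$ for each $a\in\Gamma_A$, where $u$ is the endpoint in $A$. Put
\[
U(A)=\ln Z_A,\qquad W(A)=\ln Z_A^+-\tfrac12|\Gamma_A|\ln2,\qquad X=Y^U-Y^W.
\]
The additive function $X$ is our effective random field. Since $U(\T)=W(\T)=\ln Z$, we have $X(\T)=0$. By translation invariance, $\E X(A)=0$ for every $A$ and every $x$. No tuning of the field is needed for this.

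Let $H$ be the additive function that gives each site $n(x-\ln2)$, plus $\ln2$ for each constraint of its cell, plus $\frac12\ln2$ for each constraint on its edges. Then
\begin{equation}\label{e:WH}
W(A)-H(A)=\ln\frac{\mu(\sigma=1\text{ outside }A)}{\mu(\sigma=1\text{ everywhere})}.
\end{equation}

\begin{lemma}\label{l:super}
Both $U$ and $W$ satisfy the hypothesis of Lemma~\ref{l:shapley}. One may take $c_{uv}=0$ for non-adjacent sites, and for adjacent sites
\[
c^U_{uv}=\sum_{a\text{ on }uv}\ln(1+s^-t^-),\qquad
c^W_{uv}=\sum_{a\text{ on }uv}\ln\frac{2(1+\hat s^+\hat t^+)}{(1+\hat s^+)(1+\hat t^+)}.
\]
\end{lemma}

\begin{proof}
For $U$, take the product of the systems on $P$, on $u$ and on $v$. Let $R_u$, $R_v$, $R_{uv}$ be the products of $1+\sigma_a$ over the edges from $u$ to $P$, from $v$ to $P$, and from $u$ to $v$. By GKS, the second difference of $U$ is
\[
\ln\frac{\av{R_uR_vR_{uv}}}{\av{R_u}\av{R_v}}\ge\ln\av{R_{uv}}\ge c^U_{uv}.
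\]

For $W$, let $\nu$ be $\mu$ conditioned on $\sigma=1$ outside $P\cup u\cup v$. Let $\Pi_u$ be the event that all spins of $u$ equal $1$. Let $\Sigma$ be the event that $\sigma_{a,u}=\sigma_{a,v}=1$ for all $a$ on $uv$. On solutions, each of $\Pi_u$ and $\Pi_v$ implies $\Sigma$. By \eqref{e:WH} and GKS, the second difference of $W$ is
\[
\ln\frac{\nu(\Pi_u\cap\Pi_v)}{\nu(\Pi_u)\nu(\Pi_v)}
=\ln\frac{\nu(\Pi_u\cap\Pi_v\mid\Sigma)}{\nu(\Pi_u\mid\Sigma)\nu(\Pi_v\mid\Sigma)}-\ln\nu(\Sigma)\ge-\ln\nu(\Sigma).
\]
Impose the conditions of $\Sigma$ one constraint at a time. The conditional probability for $a$ can only grow if we raise the field to $x_+$ and impose all the conditions defining $\hat s^+$ and $\hat t^+$. It then equals $(1+\hat s^+)(1+\hat t^+)/[2(1+\hat s^+\hat t^+)]$.
\end{proof}

\begin{lemma}\label{l:conc}
For every non-empty $A\subset\T$ and $z>0$,
\[
\Pb(|X(A)|\ge z)\le C\exp\Big(-c\min\Big\{\frac{z^2}{n|A|},\,z\Big\}\Big).
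\]
\end{lemma}

\begin{proof}
Write $X=Y^U+Y^{H-W}-H$, and let $Y$ be any of $Y^U$, $Y^{H-W}$, $H$. We claim that adding a constraint $a$ anywhere increases $Y(A)$ by an amount in $[0,\ln2]$. For $H$ this is clear. The change of $U(P)$ is $\ln(1+\av{\sigma_a}_P)$ if the cell or edge of $a$ lies inside $P$, and zero otherwise. By \eqref{e:WH}, the change of $(H-W)(P)$ is $-\ln\mu(\sigma_a=1\mid\sigma=1\text{ outside }P)$. Each of these changes vanishes at $P=\emptyset$, is non-decreasing in $P$ by GKS, and is at most $\ln2$. Its Shapley values are therefore non-negative and sum to at most $\ln2$. This proves the claim.

Let $\Pb_\rho$ be the law of the constraints with all intensities multiplied by $\rho$. By translation invariance $\E_\rho Y(A)=|A|L^{-D}\E_\rho Y(\T)$, and so
\begin{equation}\label{e:rho}
0\le\frac{d}{d\rho}\E_\rho Y(A)\le|A|(\alpha n+Dm)\ln2\le Cn|A|.
\end{equation}

The law $\Pb$ is stationary for the chain in which each possible constraint is born at its Poisson intensity and each existing constraint dies at rate one. The law tilted by $e^{tY(A)}$ is stationary for the chain whose birth rates are multiplied by $e^{t\Delta}$, where $\Delta\in[0,\ln2]$ is the resulting increase of $Y(A)$. Coupling the chains shows that the tilted law lies stochastically between $\Pb_1$ and $\Pb_{2^t}$. As $Y(A)$ is increasing, \eqref{e:rho} gives
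\[
\Big|\frac d{dt}\ln\E e^{tY(A)}-\E Y(A)\Big|\le Cn|A||t|\qquad(|t|\le1).
\]
Integrate, apply Chernoff's bound to each of the three terms, and use $\E X(A)=0$.
\end{proof}

\subsection{The Peierls estimate}

In a configuration $\sigma$, call $v$ \emph{high} if $q_v\ge q_c$ and \emph{low} otherwise. Let $\mathcal E_A$ be the event that $u$ is low and $v$ is high for every $(u,v)\in\partial A$.

\begin{lemma}\label{l:peierls}
There is a constant $C$ such that, with $\zeta_{uv}=T_{uv}-C(\xi_u+\xi_v)$,
\[
\ln\mu(\mathcal E_A)\le X(A)-\sum_{(u,v)\in\partial A}\zeta_{uv}
\]
for all large $n$, all $A$, and every realization of the constraints.
\end{lemma}

\begin{proof}
Let $B=\T\setminus A$. Give the endpoints of $\partial A$ the sign $-$ in $A$ and the sign $+$ in $B$. Let $\mathbf y$ be the field that equals $x_\pm$ at these sites, according to their signs, and $x$ elsewhere. Sums over $v$ below run over these sites. Put
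\[
h_v=e^{n(y_v-x)(q_v-q_\pm)},\qquad R=\sum_vn(y_v-x)q_\pm,\qquad\Xi=\sum_v\xi_v.
\]

\emph{Step 1: replace the event by the field.} Let $\mathcal G_v$ be the event that $v$ is good and $\dist(q_v,\{q_-,q_+\})>\epsilon$. We always have $h_v\ge e^{-Cm}$. If $v$ is good, then $h_v\ge e^{-C\epsilon m}$ on $\mathcal E_A\setminus\mathcal G_v$. Hence
\[
\mathbf 1_{\mathcal E_A}\le e^{C\Xi}\prod_vh_v\,\big(1+e^{Cm}\mathbf 1_{\mathcal G_v}\big).
\]
By (F1) and \eqref{e:good}, any $k$ of the events $\mathcal G_v$ occur together with $\mu_{\mathbf y}$-probability at most $(2^{4Dm}e^{-m/\epsilon})^k$. Expanding the product, we obtain
\[
\ln Z[\mathcal E_A]\le\ln Z(\mathbf y)-R+C\Xi.
\]

\emph{Step 2: cut along $\partial A$.} Adding constraints one at a time, \eqref{e:add} and GKS give
\begin{align*}
\ln Z(\mathbf y)&\le\ln Z_A(\mathbf y)+\ln Z_B(\mathbf y)+\sum_{a\in\Gamma_A}\ln(1+\hat s^-\hat t^+),\\
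\ln Z_B^+(\mathbf y)&\ge\ln Z_B(\mathbf y)+\sum_{a\in\Gamma_A}\ln(1+t^+).
\end{align*}

\emph{Step 3: restore the field.} By convexity in the fields and \eqref{e:tame},
\[
\ln\frac{Z_A(\mathbf y)Z_B^+(\mathbf y)}{Z_AZ_B^+}\le\sum_vn(y_v-x)\av{q_v}\le R+C\Xi,
\]
where the average is that of the numerator. The three steps give
\[
\ln Z[\mathcal E_A]\le U(A)+W(B)+\sum_{a\in\Gamma_A}\ln\frac{\sqrt2\,(1+\hat s^-\hat t^+)}{1+t^+}+C\Xi.
\]

\emph{Step 4: pass to Shapley values.} Bound $U(A)$ and $W(B)$ by Lemmas~\ref{l:shapley} and~\ref{l:super}. Removing all hats costs at most $C\Xi$, and the terms of the edge $(u,v)$ then add up to $-T_{uv}$. Finally, $Y^U(A)+Y^W(B)-\ln Z=X(A)$.
\end{proof}

\subsection{The transition for $D\ge3$}\label{s:end}

Let $L\ge4$ be a power of two and fix a site $w$. Let $\mathcal A_r(w)$ be the family of sets $A\ni w$ with $|A|\le L^D/2$ and $|\partial A|=r$, such that both $A$ and its complement are connected. Let $A_k$ be the union of the dyadic cubes of side $2^k$ that are more than half filled by $A$. Thus $A_0=A$, and we set $A_k=\emptyset$ for $2^k\ge L$. Put $r_k=r2^{-k(D-1)}$. The following is the torus version of the estimates of \cite{FFS}. It is proved in Appendix~\ref{a:geom}.

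\begin{lemma}\label{l:geom}
We have $|\mathcal A_r(w)|\le C^r$. For $A\in\mathcal A_r(w)$ we have $|A_k\triangle A_{k+1}|\le C2^kr$, and $A_k=\emptyset$ if $r_k<c$. As $A$ ranges over $\mathcal A_r(w)$, the set $A_k$ takes at most $e^{C(k+1)r_k}$ values.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:high}(i)]
Fix $x\in[x_-,x_+]$ and a site $w$.

\emph{The random field is small on all contours.} Write
\[
X(A)=\sum_k\big[X(A_k\setminus A_{k+1})-X(A_{k+1}\setminus A_k)\big].
\]
By Lemmas~\ref{l:conc} and~\ref{l:geom}, the probability that some $A\in\mathcal A_r(w)$ has a term at scale $k$ of modulus above $\tau mr/[4(k+1)^2]$ is at most
\[
C\exp\Big(C(k+1)\,r\,2^{-k(D-1)}-c\,\frac{m^2}n\,\frac{r\,2^{-k}}{(k+1)^4}\Big).
\]
Since $D\ge3$ and $m^2/n\to\infty$, the second term dominates uniformly in $k$. Only scales with $2^k\le C\sqrt r$ occur, so the bound is at most $C\exp(-c\,r^{1/3}m^2/n)$. Sum over $k$ and $r$. With probability $1-o(1)$, we have $|X(A)|\le\tau mr$ for all $r$ and all $A\in\mathcal A_r(w)$.

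\emph{The interface cost is large on all contours.} By \eqref{e:xi} and Lemma~\ref{l:tension}, the variable $(4\tau-\zeta_{uv}/m)_+$ tends to zero in probability. It is at most $C(1+M/m)$, where $M$ is the number of constraints on the edges at $u$ or $v$. Hence each of its exponential moments tends to one. The edges can be split into boundedly many classes within which these variables are independent. By H\"older's inequality, for any fixed $t>0$ and all large $n$,
\[
\Pb\Big(\sum_{\partial A}\zeta_{uv}<3\tau mr\Big)\le2^re^{-t\tau r}\qquad(|\partial A|=r).
\]
Since $t$ is arbitrary, the union bound over $r$, over $\mathcal A_r(w)$ and over both orientations is $o(1)$. Now use Lemma~\ref{l:peierls} and $X(\T\setminus A)=-X(A)$. With probability $1-o(1)$,
\begin{equation}\label{e:sum}
\sum_r\sum_{A\in\mathcal A_r(w)}\big[\mu(\mathcal E_A)+\mu(\mathcal E_{\T\setminus A})\big]\le2\sum_{r\ge1}C^re^{-2\tau mr}=o(1).
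\end{equation}

\emph{Long-range order.} Suppose $u$ is low and $v$ is high. Remove the low cluster of $u$, let $B$ be the remaining component that contains $v$, and put $A=\T\setminus B$. Then $A$ and $B$ are connected and $\mathcal E_A$ occurs. The smaller of the two sets lies in some $\mathcal A_r(u)$ or $\mathcal A_r(v)$. By \eqref{e:sum}, $\E\mu(u\text{ low},v\text{ high})=o(1)$ uniformly in $u$, $v$ and $L$.

Also $\E\av{\dist(q_v,\{q_-,q_+\})}=o(1)$, by (F1), \eqref{e:good} and $n|x-x_+|\le Cm$. So the total overlap $Q=L^{-D}\sum_vq_v$ satisfies
\[
\E\av{\dist(Q,\{q_-,q_+\})}=o(1),
\]
uniformly in $L$ and in $x\in[x_-,x_+]$.

\emph{The jump.} Fix a large $n$ and let $L\to\infty$. If $f$ is differentiable at $x$, then $Q\to f'(x)$ in probability, by the argument for (F3). Thus every value of $f'$ on $[x_-,x_+]$ is within $o(1)$ of $q_-$ or $q_+$. By \eqref{e:tame} and convexity, the left derivative at $x_-$ is at most $q_-+o(1)$ and the right derivative at $x_+$ is at least $q_+-o(1)$. The monotone function $f'$ therefore jumps, at one point of $[x_-,x_+]$, from at most $q_-+o(1)$ to at least $q_+-o(1)$. Since $x_\pm\to x^*>0$ and $q_-<q_1<q_2<q_+$, the theorem follows.
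\end{proof}

\subsection{Absence of the transition for $D\le2$}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Fix $x>0$ and work on $\mathbb Z^D$. For a cube $\Lambda$, let $\av\cdot_\Lambda$ and $\av\cdot^+_\Lambda$ be the averages for $Z_\Lambda$ and $Z^+_\Lambda$. By GKS, their correlations increase and decrease, respectively, to limits $\av\cdot^0\le\av\cdot^+$ as $\Lambda\uparrow\mathbb Z^D$. For an edge $e$, let $d_e\ge0$ be the average of
\[
\ln\frac{1+\av{\sigma_a}^+}{1+\av{\sigma_a}^0}
\]
over all $K$-tuples $a$ in its two cells. By the ergodic theorem, $|\Lambda|^{-1}\sum_{e\subset\Lambda}d_e$ converges in probability to a constant $d$.

For $t\ge0$, multiply the intensity on the edges inside $\Lambda$ by $1+t|\Lambda|^{-1/2}$, and write $\E_t$ for the new expectation. The density of the new law has second moment at most $e^{Dmt^2}$, so the convergence to $d$ still holds. By \eqref{e:add} and $D\le2$,
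\[
0\le\E_t\ln\frac{Z_\Lambda^+}{Z_\Lambda}\le4m|\Lambda|^{1/2},\qquad
\frac d{dt}\E_t\ln\frac{Z_\Lambda^+}{Z_\Lambda}\ge m|\Lambda|^{-1/2}\,\E_t\sum_{e\subset\Lambda}d_e.
\]
Integrating over $[0,t_0]$ and using Fatou's lemma gives $t_0d\le4$ for every $t_0$. Hence $d=0$. Almost surely, $\av{\sigma_a}^+=\av{\sigma_a}^0$ for every $K$-tuple in two adjacent cells.

For odd $K$, the tuple $(i,\dots,i)$ gives $\av{\sigma_i}^+=\av{\sigma_i}^0$. For even $K$, use the tuple $(i,j,\dots,j)$ and Lebowitz's inequality \cite{L} for two ferromagnets with ordered couplings,
\[
\av{\sigma_i\sigma_j}^+-\av{\sigma_i\sigma_j}^0\ge\big|\av{\sigma_i}^+\av{\sigma_j}^0-\av{\sigma_i}^0\av{\sigma_j}^+\big|.
\]
All magnetizations are at least $\tanh x>0$, so the ratio $\av{\sigma_i}^+/\av{\sigma_i}^0$ is the same for all spins of the lattice. Almost surely some spin belongs to no constraint, so this ratio is one.

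On a large torus, the mean overlap at any field lies between the values of $\E\av{q_v}_\Lambda$ and $\E\av{q_v}^+_\Lambda$ at the centre $v$ of $\Lambda$. Both are continuous in the field. They therefore bound the one-sided derivatives of $f$ at $x$, and we have shown that they have the same limit as $\Lambda\uparrow\mathbb Z^D$. So the convex function $f$ is differentiable, hence continuously differentiable, on $(0,\infty)$.
\end{proof}

\section{Outlook}\label{s:out}

The heterogeneity transition of $K$-XORSAT sets in strictly below the clustering threshold. On lattices of large, weakly coupled cells, and at most densities of $[\alpha_0,\alpha_s)$, it survives exactly when $D\ge3$. The proof also places the lattice transition close to the mean-field coexistence field $x^*$.

Several restrictions remain. The exceptional densities in Theorem~\ref{t:high} arise because we have not excluded triple points of the mean-field model, and we expect that there are none. We do not locate $\alpha_{cm}$, which the cavity method puts near $0.618$ for $K=3$ \cite{ZW}, and we say nothing about the critical point there. Small cells and strong coupling between cells are not covered for $D\ge3$.

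Finally, the disorder in our model lies in the positions of the constraints. At positive temperature, in $K$-SAT and in liquids, the reference configuration supplies further disorder and the GKS inequalities fail. An extension to those systems would need a substitute for the supermodularity of Lemma~\ref{l:super}.

\appendix

\section{Proof of Lemma~\ref{l:gap}}\label{a:gap}

We bound the concave function $S$ from below by a chord. Lemma~\ref{l:HJ} gives $S(\alpha,q)\ge-I(q)$ and $S(\alpha,1)\ge-(1-\alpha)\ln2$. For $K=3$ we need one more point.

\medskip\noindent\emph{A lower bound for $K=3$.} The identity $e^{x\sigma}=e^{-x}+(1+\sigma)\sinh x$ gives
\[
Z_x=\sum_Pe^{-x(n-|P|)}(\sinh x)^{|P|}Z^P,
\]
where $Z^P$ is the zero-field partition function with extra constraints $1+\sigma_i$ for $i\in P$. Following the interpolation method \cite{FL}, give $Z^P$ three-spin constraints of density $t\alpha$ and random one-spin constraints of density $(1-t)\lambda$. At zero field every correlation is $0$ or $1$. By \eqref{e:add} and GKS,
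\[
\frac d{dt}\frac{\E\ln Z^P}n=\ln2\;\E\av{\alpha q^3-\lambda q}\ge\kappa\ln2,\qquad\kappa=\min_{z\ge0}(\alpha z^3-\lambda z).
\]
At $t=0$, a spin in $P$ contributes $\lambda\ln2$ to $\E\ln Z^P$, and any other spin contributes $(\lambda-1+e^{-\lambda})\ln2$. Since $\ln Z_x$ is convex in the variables $\ln Z^P$, Jensen's inequality gives
\[
\phi\ge\ln\frac{e^x+\beta e^{-x}}2+(\lambda+\kappa)\ln2,\qquad\beta=2^{e^{-\lambda}}-1.
\]
Hence $S(\alpha,q)\ge-I(q)+\frac{1-q}2\ln\beta+(\lambda+\kappa)\ln2$. Take $\alpha=0.81$ and $\lambda=1.5552$. The minimum is at $z=0.8$, with $\kappa=-0.82944$, and $\beta>0.1576$. Therefore
\[
S(0.81,3/4)>-0.3164-0.2310+0.5030>-0.045.
\]

\medskip\noindent\emph{The chord.} Let $\ell$ be the line through $(p_0,-I(p_0))$ and $(p_1,v)$, where
\[
(p_0,p_1,v)=\begin{cases}(0,\ 3/4,\ -0.045),&K=3,\\(2^{1-\alpha_0}-1,\ 1,\ -(1-\alpha_0)\ln2),&K\ge4.\end{cases}
\]
In all cases $\J\subset(p_0,p_1)$. By concavity and Lemma~\ref{l:HJ}, for $\alpha\ge\alpha_0$ and $q\in\J$,
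\[
S(\alpha,q)-S_{ann}(\alpha,q)\ge G(q)+(\alpha-\alpha_0)\big[w(q)-\ln(1+q^K)\big],
\]
where
\[
G=\ell-S_{ann}(\alpha_0,\cdot),\qquad w(q)=p_1^K\,\frac{q-p_0}{p_1-p_0}\ln2.
\]
It suffices to prove $G>0$ on $\J$, since the bracket is then positive too. For $K=3$ this is because $w(q)>0.38q>q^3$ on $\J$. For $K\ge4$, the line $\ell-\alpha_0w$ is a chord of the concave function $-I$, so $G\le\alpha_0[w-\ln(1+q^K)]$.

\medskip\noindent\emph{Reduction to the endpoints.} The condition $G''(q)\le0$ reads
\[
\alpha_0K(1-q^2)q^{K-2}(K-1-q^K)(1+q^K)^{-2}\ge1.
\]
The logarithm of the left side is strictly concave in $\ln q$. So the condition holds on a single interval, and $G$ has at most one local maximum in $(0,1)$. Moreover $G(p_0)\le0$ and $G(p_1)\le0$: we have $G(3/4)<-0.013$ for $K=3$ and $G(1)=0$ for $K\ge4$. Hence $G>0$ on $\J$ as soon as $G(q_1)>0$ and $G(q_2)>0$.

\medskip\noindent\emph{The endpoints.} For $K\ge4$ the line $\ell$ is tangent to $-I$ at $p_0$. With $\rho=(1-q)/2$,
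\[
G(q)=\rho\ln\frac\rho{1-2^{-\alpha_0}}+(1-\rho)\ln\frac{1-\rho}{2^{-\alpha_0}}-\alpha_0\ln(1+q^K).
\]
Direct evaluation gives the following lower bounds.
\[
\begin{array}{c|cccc}
K&3&4&5&6\\\hline
G(q_1)>&0.0007&0.0004&0.008&0.009\\
G(q_2)>&0.0030&0.0046&0.024&0.023
\end{array}
\]
For $K\ge7$ put $\rho=y/K$ and $\gamma=4\ln2$. Use $1-e^{-u}\le ue^{-u/2+u^2/24}$ with $u=\gamma/K$, together with $(1-\rho)\ln(1-\rho)\ge-\rho+\rho^2/2$ and $q^K\le e^{-2y}$. This gives
\[
KG\ge y\ln\frac y{e\gamma}+\gamma-4\ln(1+e^{-2y})-\frac{y(\gamma-y)}{2K}-\frac{y\gamma^2}{24K^2}.
\]
At $y=1/2$ the right side exceeds $0.163-0.569/K-0.161/K^2$. At $y=3/2$ it exceeds $0.156-0.955/K-0.481/K^2$. Both are positive for $K\ge7$. \qed

\section{Proof of Lemma~\ref{l:geom}}\label{a:geom}

We first show that some walk of length at most $Cr$, starting at $w$, visits all endpoints of $\partial A$. Call two edges adjacent if they lie on a common plaquette, and let $\gamma$ be a component of $\partial A$. Every plaquette contains an even number of edges of $\gamma$.

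Suppose every closed axis-parallel line also contains an even number. Then $\gamma$ is itself the edge boundary of a set. As $A$ and its complement are connected, $\gamma=\partial A$. By the isoperimetric inequality, $w$ is within distance $C|A|^{1/D}\le Cr$ of $\gamma$.

Otherwise some line contains an odd number of edges of $\gamma$, and so do all lines parallel to it. Then $|\gamma|\ge L^{D-1}$, so $\gamma$ can be reached from any site in $D|\gamma|$ steps. In both cases $\gamma$ can be traversed in $C|\gamma|$ steps. This gives the walk, and also the bound $|\mathcal A_r(w)|\le C^r$.

Next we use the relative isoperimetric inequality in boxes. In a cube of side $2^k$, the smaller of the two parts cut out by $A$ has volume at most $C2^k$ times the number of edges of $\partial A$ in the cube. Hence $|A\triangle A_k|\le C2^kr$, which bounds $|A_k\triangle A_{k+1}|$.

If exactly one of two adjacent cubes belongs to $A_k$, then $A$ fills between a quarter and three quarters of their union. That union thus contains at least $c2^{k(D-1)}$ edges of $\partial A$. So $A_k$ has at most $Cr_k$ boundary faces. It is not the whole torus, and so it is empty when $Cr_k<1$.

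Finally, for each boundary face choose an endpoint of $\partial A$ in one of the two adjoining cubes. List these points in the order in which the walk visits them. There are at most $Cr_k$ of them, and their successive displacements have total length at most $Cr$. The number of such lists is at most $(Cr/r_k)^{Cr_k}\le e^{C'(k+1)r_k}$. Each point determines its face up to $2D$ choices, and the faces determine $A_k$ up to complementation. \qed

\begin{thebibliography}{99}
\bibitem{MRZ} M.~M\'ezard, F.~Ricci-Tersenghi and R.~Zecchina, J. Stat. Phys. \textbf{111} (2003) 505.
\bibitem{IKKM} M.~Ibrahimi, Y.~Kanoria, M.~Kraning and A.~Montanari, Ann. Appl. Probab. \textbf{25} (2015) 2743.
\bibitem{DM} O.~Dubois and J.~Mandler, The 3-XORSAT threshold, Proc. 43rd FOCS (2002) 769.
\bibitem{PS} B.~Pittel and G.~B.~Sorkin, Combin. Probab. Comput. \textbf{25} (2016) 236.
\bibitem{ZW} H.~Zhou and C.~Wang, Ground-state configuration space heterogeneity of random finite-connectivity spin glasses and random constraint satisfaction problems, arXiv:1008.4227.
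\bibitem{Z} H.~Zhou, Criticality and heterogeneity in the solution space of random constraint satisfaction problems, arXiv:0911.4328.
\bibitem{FP} S.~Franz and G.~Parisi, Phys. Rev. Lett. \textbf{79} (1997) 2486.
\bibitem{BCTT} G.~Biroli, C.~Cammarota, G.~Tarjus and M.~Tarzia, Random-field-like criticality in glass-forming liquids, arXiv:1309.3194.
\bibitem{GBT} B.~Guiselin, L.~Berthier and G.~Tarjus, Statistical mechanics of coupled supercooled liquids in finite dimensions, arXiv:2105.08946.
\bibitem{JG} R.~L.~Jack and J.~P.~Garrahan, Phase transition for quenched coupled replicas in a plaquette spin model of glasses, arXiv:1508.06470.
\bibitem{DMU} C.~Di, A.~Montanari and R.~Urbanke, Weight distributions of LDPC code ensembles: combinatorics meets statistical physics, Proc. IEEE ISIT (2004).
\bibitem{MM} T.~Mora and M.~M\'ezard, J. Stat. Mech. (2006) P10007.
\bibitem{FPR} S.~Franz, G.~Parisi and F.~Ricci-Tersenghi, J. Phys. A \textbf{41} (2008) 324011.
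\bibitem{HMM} S.~H.~Hassani, N.~Macris and R.~Mori, Near concavity of the growth rate for coupled LDPC chains, arXiv:1104.0599.
\bibitem{BK} J.~Bricmont and A.~Kupiainen, Commun. Math. Phys. \textbf{116} (1988) 539.
\bibitem{AW} M.~Aizenman and J.~Wehr, Commun. Math. Phys. \textbf{130} (1990) 489.
\bibitem{DZ} J.~Ding and Z.~Zhuang, Commun. Pure Appl. Math. \textbf{77} (2024) 37.
\bibitem{CZLZ} Y.~Chen, J.~Zhou, R.~Liu and H.-J.~Zhou, The stability of long-range order in disordered systems: a generalized Ding--Zhuang argument, arXiv:2507.11445.
\bibitem{Sh} L.~S.~Shapley, Cores of convex games, Int. J. Game Theory \textbf{1} (1971) 11.
\bibitem{FFS} D.~S.~Fisher, J.~Fr\"ohlich and T.~Spencer, J. Stat. Phys. \textbf{34} (1984) 863.
\bibitem{KS} R.~Koteck\'y and S.~B.~Shlosman, Commun. Math. Phys. \textbf{83} (1982) 493.
\bibitem{GKS} D.~G.~Kelly and S.~Sherman, J. Math. Phys. \textbf{9} (1968) 466.
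\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press (2017).
\bibitem{L} J.~L.~Lebowitz, Coexistence of phases in Ising ferromagnets, J. Stat. Phys. \textbf{16} (1977) 463.
\bibitem{FL} S.~Franz and M.~Leone, J. Stat. Phys. \textbf{111} (2003) 535.
\end{thebibliography}

\end{document}
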